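# A Short Proof of the Charikar–Li Bound for the k-Median Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charikar and Li showed that the natural LP relaxation of metric $k$-median can be rounded to $k$ facilities so that each client pays, in expectation, at most 3.25 times its fractional cost. This gives a randomized $3.25(1+\delta)$-approximation in $\tilde O(k^3n^2/\delta^2)$ time. Their analysis separates many geometric cases and solves three nonlinear programs.

We give a short proof of their theorem, with 3.23 in place of 3.25. Our algorithm samples $2k$ facilities, matches them greedily, and opens one facility from each pair by a fair coin. Like theirs, it preserves the LP marginals and is negatively correlated, once facilities have been split into co-located copies. The analysis reduces to two linear inequalities and an elementary calculation in one variable.

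## 1 Introduction

In the metric $k$-median problem we are given facilities $\mathcal F$, clients $\mathcal C$, a metric $d$ on the $n$ points of $\mathcal F\cup\mathcal C$, and an integer $1\le k\le|\mathcal F|$. We must open a set $S$ of at most $k$ facilities minimizing $\sum_{j\in\mathcal C}d(j,S)$, where $d(j,S)$ is the distance from $j$ to the nearest member of $S$. We write $\mathsf{OPT}$ for the optimal cost. The natural relaxation is

$$\text{LP(1)}\qquad \min\sum_{i,j}d(i,j)x_{i,j}\quad\text{s.t.}\quad \sum_i x_{i,j}=1\ \ \forall j;\qquad 0\le x_{i,j}\le y_i\ \ \forall i,j;\qquad \sum_i y_i\le k.$$

Charikar, Guha, Tardos and Shmoys [7] obtained the first constant factor, $6\frac23$, by rounding this LP. Archer, Rajagopalan and Shmoys [1] bounded its integrality gap by 3 with an exponential-time algorithm. Charikar and Li [8] gave an efficient rounding with factor 3.25, which is the subject of this paper.

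Better ratios are known by other routes. Local search gives $3+\epsilon$ in time $n^{O(1/\epsilon)}$ [2]. Later work reached $1+\sqrt3+\epsilon$ [12], then $2+\epsilon$ [10, 5], and recently constants below 2 [3, 6]. A preprint [13] claims the optimal ratio $1+2/e+\epsilon$. The LP roundings in [5, 6] open $k+O(1)$ facilities, and return to $k$ by a reduction from [12] that compares with the integral optimum. To our knowledge, the later results do not give the running time of [8], or its per-client LP guarantee with $k$ facilities.

### 1.1 Our results

Given $y$, let $d_{av}(j)$ be the cost of connecting $j$ to its nearest unit of fractional facilities. We prove the following.

**Theorem 1.** *Let $y\in\mathbb R_{\ge0}^{\mathcal F}$ have total $k$. In $O(n^2\log n)$ time we can split the facilities, with their $y$-values, into $O(n)$ co-located copies and sample a set $S$ of exactly $k$ copies such that:*

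1. *$\Pr[i\in S]=y_i$ for every copy $i$;*
2. *$\Pr[T\subseteq S]\le\prod_{i\in T}y_i$ and $\Pr[T\cap S=\emptyset]\le\prod_{i\in T}(1-y_i)$ for every set $T$ of copies;*
3. *$\mathbb E\,d(j,S)\le 3.23\,d_{av}(j)$ for every client $j$.*

The first two properties refer to the split instance in [8] as well. Theorem 1 yields the main theorem of [8], with a slightly better constant.

**Theorem 2.** *For every $\delta\in(0,1]$, there is a randomized algorithm for metric $k$-median that opens at most $k$ facilities, has expected cost at most $3.23(1+\delta)\mathsf{OPT}$, and runs in expected time $\tilde O(k^3n^2/\delta^2)$.*

We use two outside results, both also used in [8]: Srinivasan's dependent rounding [14] and Young's LP solver [16]. We do not treat the separate results of [8] on knapsack median and matroid median.

Many of our ingredients are known. Filtering, bundling, greedy matching and dependent rounding are combined in [8]. Passing through a half-integral solution goes back to [7]. Swamy [15] uses it for matroid median, and our backup facilities resemble his primary and secondary facilities. Trying a client's own facilities before a backup, and bounding the backup's conditional distance, are ideas of Chudak and Shmoys [9], developed in [4, 8].

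The simplification comes from three changes to the algorithm of [8].

- We match facilities *after* sampling them. Any two sampled facilities then certify a nearby open facility, so the analysis never examines a third center.
- A center's claim on a facility accounts for the spread of that center. One inequality then controls both the distance to a competing center and its spread.
- The filtering radius uses the client's median distance as well as its average distance. This lets one cost formula cover every client.

## 2 The approximation algorithm for the k-median problem

For $T\subseteq\mathcal F$ let $\operatorname{vol}(T)=\sum_{i\in T}y_i$. To *draw* from $T$ is to pick $i\in T$ with probability $y_i/\operatorname{vol}(T)$. Averages over $T$ use the same weights.

We discard facilities with $y_i=0$ and split the others so that two conditions hold. First, every $y_i$ is at most $1/2$. Second, every client $j$ has sets $\mathcal A_j\subset\mathcal F_j$ of its nearest facilities, of volumes exactly $1/2$ and $1$. Each client needs at most two cuts, so there are $O(n)$ copies, which we call facilities from now on.

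Thus $d_{av}(j)=\sum_{i\in\mathcal F_j}y_id(i,j)$. We call $\mathcal A_j$ the *core* of $j$. Let $a_j$ be the average distance, and $h_j$ the maximum distance, from $j$ to its core. Every facility of $\mathcal F_j\setminus\mathcal A_j$ is at least $h_j$ away, so

$$h_j+a_j\le 2d_{av}(j).\tag{1}$$

The algorithm has four phases.

### 2.1 Filtering phase

Scan the clients in nondecreasing order of $d_{av}$. A client $j$ becomes a *center* if $d(j,c)>h_j+2d_{av}(j)$ for every earlier center $c$. The next lemma is immediate, taking $c=j$ when $j$ is a center.

**Lemma 1.** *Every client $j$ has a center $c$ with $d_{av}(c)\le d_{av}(j)$ and $d(j,c)\le h_j+2d_{av}(j)$.*

### 2.2 Bundling phase

Each center $c$ gives each $i\in\mathcal F_c$ the score

$$\pi_c(i)=\max\{d(c,i)+a_c,\ 2d_{av}(c)\}.$$

A facility that receives a score is *claimed* by the center giving it the lowest score. Ties go to the earliest center.

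**Lemma 2.** *Every center claims its whole core.*

*Proof.* Let $i\in\mathcal A_c$. By (1), $\pi_c(i)=2d_{av}(c)$. The scores of a later center are at least this large. An earlier center $c'$ has $d(c',i)\ge d(c,c')-h_c>2d_{av}(c)$. ∎

We partition the facilities into *bundles*. Each center has one bundle consisting of its core, and another consisting of the other facilities it claims, if there are any. Each unclaimed facility is a bundle by itself. Every bundle has volume at most $1/2$.

### 2.3 Sampling phase

We use the following result of Srinivasan [14]. Given $p_1,\dots,p_m\in[0,1]$ with integer sum, one can sample $Z\in\{0,1\}^m$ in linear time so that $\sum Z_\ell=\sum p_\ell$ and $\mathbb EZ_\ell=p_\ell$. Moreover, for every index set $I$,

$$\mathbb E\prod_{\ell\in I}Z_\ell\le\prod_{\ell\in I}p_\ell,\qquad \mathbb E\prod_{\ell\in I}(1-Z_\ell)\le\prod_{\ell\in I}(1-p_\ell).\tag{2}$$

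Apply it to the bundles with $p_U=2\operatorname{vol}(U)$. This selects exactly $2k$ bundles, among them the cores of all centers. Draw one facility independently from each selected bundle, and let $H$ be the set of these $2k$ facilities.

**Lemma 3.** *For every $f:\mathcal F\to[0,1]$,*

$$\mathbb E\prod_{i\in H}f(i)\le\prod_{U}\Big(1-2\sum_{i\in U}y_i(1-f(i))\Big).$$

*Proof.* Let $g_U$ be the average of $1-f$ over $U$. Given $Z$, the expectation is $\prod_U\big((1-g_U)+g_U(1-Z_U)\big)$. Expanding the product and applying (2) to each term gives the bound $\prod_U(1-g_Up_U)$. ∎

### 2.4 Matching phase

Repeatedly match the two closest unmatched facilities of $H$. From each of the $k$ pairs, open one facility by an independent fair coin. Let $S$ be the set of open facilities.

**Lemma 4.** *Given $H$, the following hold.*

1. *A set $T$ contains no open facility with probability at most $2^{-|H\cap T|}$.*
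2. *For every client $j$ and distinct $p,q\in H$, we have $d(j,S)\le\max\{d(j,p),d(j,q)\}+d(p,q)$.*

*Proof.* If $T$ contains a matched pair, the probability is 0. Otherwise the members of $H\cap T$ have independent coins. For the second statement, the first of $p,q$ to be matched gets a partner within distance $d(p,q)$, and it or its partner is open. ∎

The first two parts of Theorem 1 follow. We have $\Pr[i\in H]=2y_i$, so $\Pr[i\in S]=y_i$. Lemma 4, followed by Lemma 3 with $f=1/2$ on $T$ and $f=1$ elsewhere, gives

$$\Pr[T\cap S=\emptyset]\le\prod_U(1-\operatorname{vol}(U\cap T))\le\prod_{i\in T}(1-y_i).$$

Next, $\Pr[T\subseteq H]$ is 0 if $T$ meets a bundle twice, and is otherwise at most $\prod_{i\in T}2y_i$ by (2). Given $H\supseteq T$, all of $T$ opens with probability at most $2^{-|T|}$.

After sorting the distances, all phases take $O(n^2)$ time. It remains to bound the connection cost.

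## 3 Proof of the 3.23 approximation ratio

Fix a client $j$ and a center $c$ as in Lemma 1. Write

$$\mu=d_{av}(j),\qquad t=d(j,c),\qquad d_i=d(j,i).$$

Let $i^*$ be the nearest facility to $c$ among those of $\mathcal F_c$ that $c$ does not claim, and let $c'$ be the center that claims it. Put

$$R=d(c,i^*),\qquad K=\pi_c(i^*)=\max\{R+a_c,\ 2d_{av}(c)\}.$$

Lemma 2 gives $R\ge h_c$. From $\pi_{c'}(i^*)\le K$ and (1) we get

$$d(c,c')+a_{c'}\le R+K,\qquad h_{c'}+a_{c'}\le K.\tag{3}$$

The center $c$ claims the whole set

$$N=\mathcal A_c\cup\{i\in\mathcal F_c:d(c,i)<R\}.$$

Let $\lambda=1-\operatorname{vol}(N)\le1/2$ be the missing volume, and define

$$Y=\sum_{i\in N}y_id(c,i)+\lambda R,\qquad W=\sum_{i\in N}y_id_i+\lambda(t+R).$$

Notice that $Y=\sum_{i\in\mathcal F_c}y_i\min\{d(c,i),R\}\le d_{av}(c)$. Also $\lambda(R+a_c)\le\lambda R+a_c/2\le Y$. Hence

$$Y\le\mu,\qquad \lambda K\le\mu.\tag{4}$$

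If $c$ claims all of $\mathcal F_c$, there is no $i^*$. We then set $R=\infty$, $N=\mathcal F_c$ and $\lambda=0$. The proof below applies with $\mathcal A_{c'}=\emptyset$, omitting all multiples of $\lambda$ and the facility $s'$ drawn from $\mathcal A_{c'}$.

The client's own facilities outside $N$ give it a further chance of a short connection. We use those in

$$X=\{i\in\mathcal F_j\setminus N: d_i\le t+R\},\qquad\text{with}\qquad \alpha=\operatorname{vol}(X),\quad D=\sum_{i\in X}y_id_i.$$

Let $L=D/\alpha$ be their average distance, with $L=0$ if $\alpha=0$. We first bound the expected cost in terms of $W$, $\alpha$ and $L$. We then bound $W$.

### 3.1 The expected connection cost

Split $X$ into $X'=X\cap\mathcal A_{c'}$ and $X''=X\setminus X'$, of volumes $\alpha'$ and $\alpha''$. We compare the algorithm with an experiment on at most four facilities, in which all choices are independent.

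- Draw $s$ from $\mathcal A_c$ and $s'$ from $\mathcal A_{c'}$.
- Let $u$ equal $i\in N\setminus\mathcal A_c$ with probability $2y_i$. With the remaining probability $2\lambda$, it is absent.
- With probability $1-e^{-\alpha''}$, draw $w$ from $X''$. Otherwise $w$ is absent.
- Turn each of $s,s',u$ *on* or *off* by a fair coin.

All distances to an absent facility are infinite. Let $b(p,q)=\max\{d_p,d_q\}+d(p,q)$, the bound in Lemma 4. Let $V(p,q)$ be the distance from $j$ to the nearest of $p,q$ that is on, or $b(p,q)$ if both are off. The cost of the experiment is

$$V=\min\{V(s,u),\ V(s,s'),\ d_w\}.$$

**Lemma 5.** $\mathbb E\,d(j,S)\le\mathbb EV$.

*Proof.* Fix $r\ge0$. We show that $\Pr[d(j,S)>r]\le\Pr[V>r]$.

Identify $s,s'$ with the algorithm's draws from the two cores, and condition on them. They are independent of the rest of $H$. Let $g(i)=1/2$ if $d_i\le r$, and $g(i)=1$ otherwise. Define

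$$f(i)=\begin{cases}g(i)\,\mathbf 1[b(s,i)>r]& i\in N\setminus\mathcal A_c,\\ g(i)& i\in X'',\\ 1&\text{otherwise.}\end{cases}$$

By Lemma 4,

$$\Pr[d(j,S)>r\mid H]\le g(s)g(s')\,\mathbf 1[b(s,s')>r]\cdot\prod_{i\in H}f(i).$$

The factor before the product is exactly $\Pr[V(s,s')>r]$.

Let $\beta=2\sum_{i\in N\setminus\mathcal A_c}y_i(1-f(i))$ and $z=\operatorname{vol}\{i\in X'':d_i\le r\}$. The set $N\setminus\mathcal A_c$ lies in a single bundle. In Lemma 3, apply $1-\beta-v\le(1-\beta)e^{-v}$ to that bundle and $1-v\le e^{-v}$ to the others, where $v$ is the bundle's share of $z$. This gives

$$\mathbb E\prod_{i\in H}f(i)\le(1-\beta)e^{-z}.$$

Here $1-\beta$ is the probability that $u$ supplies no value at most $r$, either as $b(s,u)$ or by being on. By convexity, $e^{-z}\le1-(1-e^{-\alpha''})z/\alpha''=\Pr[d_w>r]$; when $\alpha''=0$, both ends equal 1. By independence, the three probabilities multiply to $\Pr[V>r]$. ∎

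Averaging over the two coins gives

$$\mathbb E\,V(p,q)=\tfrac12(d_p+d_q)+\tfrac14d(p,q),\tag{5}$$

$$\mathbb E\min\{L,V(p,q)\}\le\tfrac34\big(\min\{L,d_p\}+\min\{L,d_q\}\big).\tag{6}$$

To see (6), suppose $d_p\le d_q$. If $d_q\le L$, use (5) and $d(p,q)\le d_p+d_q$. Otherwise the left side is at most $\frac12\min\{L,d_p\}+\frac12L$.

**Lemma 6.** *With $m=\min\{L,\frac32\mu\}$,*

$$\mathbb EV\le e^{-\alpha}(W+2\mu)+(1-e^{-\alpha})\,m.$$

*Proof.* Call $w$ a *hit* if it is present, and $s'$ a hit if it lies in $X$ and is on. The probability of no hit is $(1-\alpha')e^{-\alpha''}\le e^{-\alpha}$. Since $m\le W+2\mu$, it suffices to prove

$$\mathbb E[V\mid\text{hit}]\le m,\qquad \mathbb E[V\mid\text{no hit}]\le W+2\mu.$$

*If there is a hit.* Choose a hit, preferring whichever of $X',X''$ has the smaller average distance to $j$.

- If $X'$ is preferred, we use it with probability $\alpha'$, and use $X''$ with probability at most $\alpha''$.
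- If $X''$ is preferred, we use it with probability $1-e^{-\alpha''}\ge\alpha''e^{-\alpha''}$, and use $X'$ with probability $\alpha'e^{-\alpha''}$.

In both cases the cheaper set gets at least its proportional share. So the distance $\xi$ of the chosen hit has conditional mean at most $L$.

We have $V\le\min\{\xi,V(s,u)\}$, and the hits are independent of $V(s,u)$. Jensen's inequality gives $\mathbb E[V\mid\text{hit}]\le\mathbb E\min\{L,V(s,u)\}$. This is at most $L$. By (6), it is also at most

$$\frac32\Big(\sum_{i\in N}y_i\min\{L,d_i\}+\lambda L\Big)\le\frac32\Big(\sum_{i\in\mathcal F_j\cap N}y_id_i+\operatorname{vol}(\mathcal F_j\setminus N)\,L\Big)\le\frac32\mu.$$

The last step holds because $X$ consists of the members of $\mathcal F_j\setminus N$ nearest to $j$.

*If there is no hit.* We first claim that, unless $s'$ always lies in $X$,

$$\mathbb E[d_{s'}\mid s'\notin X]\le t+R+K.\tag{7}$$

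If every member of $X'$ is at least $a_{c'}$ from $c'$, then $\mathbb E[d(c',s')\mid s'\notin X]\le a_{c'}$, and the first inequality of (3) gives (7). Otherwise $d(j,c')\le t+R+a_{c'}$. Then $d_{s'}\le t+R+a_{c'}+h_{c'}$ always, and the second inequality of (3) gives (7).

Put $Q=a_c+R+K$. By (3) and the definition of $K$, we have $\mathbb E\,d(s,s')\le Q\le2K$.

Let $M$ be the event that $s'$ is not a hit, so $\Pr[M]=1-\alpha'$. For fixed $s,s'$, average $V(s,s')\mathbf 1_M$ over the coins. If $s'\notin X$, the average is given by (5). If $s'\in X$, then $M$ requires $s'$ to be off, and both $d_s$ and $d_{s'}$ are at most $t+R$. The average is then at most $\frac14(d_s+t+R+d(s,s'))$. As $\Pr[s'\in X]=2\alpha'$, (7) yields

$$\begin{aligned}\mathbb E[V(s,s')\mathbf 1_M]&\le\frac{1-\alpha'}2\big(\mathbb Ed_s+t+R\big)+\frac{1-2\alpha'}2K+\frac Q4\\&\le(1-\alpha')\Big(\frac{\mathbb Ed_s+t+R+K}2+\frac Q4\Big),\end{aligned}\tag{8}$$

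where the second line uses $Q\le2K$.

When $u$ is absent, which has probability $2\lambda$, bound $V$ by $V(s,s')$ and use (8). When $u$ is present, bound $V$ by $V(s,u)$ and use (5) with $d(s,u)\le d(c,s)+d(c,u)$. The hits are independent of $s$, $u$ and their coins, so

$$\begin{aligned}\mathbb E[V\mid\text{no hit}]&\le\sum_{i\in N}y_id_i+\lambda(t+R+K)+\frac14\Big(2\sum_{i\in N}y_id(c,i)+2\lambda(R+K)\Big)\\&=W+\tfrac12Y+\tfrac32\lambda K.\end{aligned}$$

By (4), this is at most $W+2\mu$. ∎

### 3.2 Bounding the ratio

**Lemma 7.** *We have*

$$W\le\mu+2\alpha t\qquad\text{and}\qquad W\le3\mu-2D+(2\alpha-1)t.$$

*Proof.* Let $\gamma_i=t+d(c,i)-d_i$. By the triangle inequality, $\gamma_i\ge0$ and $\gamma_i\ge2(t-d_i)$. From the definitions,

$$W=t+Y-\sum_{i\in N}y_i\gamma_i\le t+Y-\sum_{i\in\mathcal F_j\cap N}y_i\gamma_i.\tag{9}$$

The set $\mathcal F_j$ consists of $\mathcal F_j\cap N$, the set $X$, and a remainder on which $d_i>t+R$.

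Since $\mathcal F_c$ is the nearest unit of volume to $c$, we have $Y\le\sum_{i\in\mathcal F_j}y_i\min\{d(c,i),R\}$. The minimum is at most $d_i-t+\gamma_i$ on $\mathcal F_j\cap N$, at most $d_i+t$ on $X$, and at most $d_i-t$ on the remainder. So (9) gives

$$W\le t+\mu+\alpha t-(1-\alpha)t=\mu+2\alpha t.$$

For the second bound, use $Y\le\mu$ in (9). Since $t-d_i<0$ on the remainder,

$$W\le t+\mu-2\sum_{i\in\mathcal F_j\setminus X}y_i(t-d_i)=t+\mu-2(1-\alpha)t+2(\mu-D).\qquad∎$$

*Proof of Theorem 1, part 3.* By Lemma 5, it suffices to bound $\mathbb EV$. If $\mu=0$, then $t=0$ by Lemma 1 and (1), and Lemmas 6 and 7 give $\mathbb EV=0$. Otherwise scale so that $\mu=1$.

*The case $\alpha\le1/2$.* Combine the bounds of Lemma 7 with weights $1-2\alpha$ and $2\alpha$. The terms in $t$ cancel, leaving $W\le1+4\alpha-4\alpha D$. Since $D\ge\alpha m$, Lemma 6 gives

$$\mathbb EV\le e^{-\alpha}(3+4\alpha-4\alpha^2m)+(1-e^{-\alpha})m.$$

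This is linear in $m\in[0,3/2]$, so we check the endpoints. At $m=0$ it is $e^{-\alpha}(3+4\alpha)\le4e^{-1/4}<3.12$. At $m=3/2$ it is

$$1.5+e^{-\alpha}(1.5+4\alpha-6\alpha^2)\le1.5+1.73\,e^{-\alpha}(1+\alpha)\le3.23.$$

The first inequality holds because $6\alpha^2-2.27\alpha+0.23$ has negative discriminant.

*The case $\alpha\ge1/2$.* At least $\alpha-1/2$ of the volume of $X$ lies outside $\mathcal A_j$. Hence $D\ge D_0:=(\alpha-\frac12)h_j$, and $D_0\le2\alpha-1$ by (1). Lemma 1 gives $t\le h_j+2$, so the second bound of Lemma 7 becomes

$$W+2\le3+4\alpha-2(D-D_0).$$

Use $m\le D/\alpha$ in Lemma 6. In the resulting bound, the coefficient of $D$ is $(1-e^{-\alpha})/\alpha-2e^{-\alpha}$. This is nonpositive, because $e^\alpha-1\le2\alpha$ on $[0,1]$. We may therefore replace $D$ by $D_0$, obtaining

$$\mathbb EV\le e^{-\alpha}(3+4\alpha)+(2\alpha-1)\frac{1-e^{-\alpha}}\alpha=2+e^{-\alpha}\Big(1+4\alpha-\frac{e^\alpha-1}\alpha\Big).$$

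Finally, $(e^\alpha-1)/\alpha\ge1+\alpha/2+\alpha^2/6$, and $ve^{-v}\le1/e$ for all $v$. Thus

$$\mathbb EV\le2+\frac72\alpha\Big(1-\frac\alpha{21}\Big)e^{-\alpha}\le2+\frac72\,\alpha e^{-22\alpha/21}\le2+\frac{147}{44e}<3.23.\qquad∎$$

### 3.3 Running time of the algorithm

As in [8], we solve the LP approximately and condition on not opening an extra facility. We use the following result of Young [16, Corollary 7.1]. Given $\epsilon\in(0,1)$ and a positive target $\Lambda$ at least the value of LP(1), one can find in $O(kn^2\ln(n/\epsilon)/\epsilon^2)$ time a fractional solution of volume at most $(1+\epsilon)k$ and cost at most $(1+\epsilon)\Lambda$.

*Proof of Theorem 2.* A solution of cost 0, if one exists, is found by opening a facility at each distinct client location. So assume $\mathsf{OPT}>0$. Set $\eta=\delta/5$ and $\epsilon=\eta/k$.

To choose $\Lambda$, sort the positive numbers $d(i,j)(1+\eta)^\ell$ with $0\le\ell\le\lceil\log_{1+\eta}n\rceil$. One of them lies in $[\mathsf{OPT},(1+\eta)\mathsf{OPT}]$, since $\mathsf{OPT}$ is within a factor $n$ of the longest connection in an optimal solution. Young's guarantee can be checked, and it holds for every $\Lambda\ge\mathsf{OPT}$. Binary search therefore finds a solution of volume at most $k+\eta$ and cost at most $(1+\eta)^2\mathsf{OPT}$, in $\tilde O(k^3n^2/\delta^2)$ time.

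Increase $y$ until its volume is exactly $k+\eta$, which raises no $d_{av}(j)$. Add a dummy facility of volume $1-\eta$, at a common distance from all points that exceeds the diameter. It lies in no $\mathcal F_j$, and we split it into two equal copies. Apply Theorem 1 with $k+1$ in place of $k$.

If both dummy copies enter $H$, they are matched to each other. So at most one opens, and one does with probability $1-\eta$. In that event at most $k$ real facilities are open. No client ever uses the dummy.

Repeat the rounding until a dummy copy opens, and return the real facilities. The expected number of trials is at most $5/4$, and the expected cost is at most

$$3.23\,\frac{(1+\eta)^2}{1-\eta}\,\mathsf{OPT}\le3.23(1+\delta)\,\mathsf{OPT}.\qquad∎$$

By Markov's inequality, each trial is feasible and costs at most $3.25(1+\delta)\mathsf{OPT}$ with probability at least $\frac45(1-\frac{3.23}{3.25})$. The best of $O(\log n)$ trials therefore meets this bound with high probability, in worst-case time $\tilde O(k^3n^2/\delta^2)$.

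### 3.4 Extension to facility opening costs

The application in [8] to $k$-median with opening costs [11] carries over. Solve LP(1) with the opening costs added to the objective. If the volume is not an integer, raise it to the next integer with a dummy facility as above. Round, and discard the dummy.

At most $k$ real facilities are open, and at least one is. By the marginal property, their expected opening cost is at most the fractional opening cost. Theorem 1 then gives a 3.23-approximation in expectation.
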